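\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\eq}{\triangleq}
\newcommand{\p}{{\sf p}}
\newcommand{\rr}{{\bf r}}
\newcommand{\PP}{{\cal P}}
\newcommand{\EE}{{\cal E}}
\newcommand{\UU}{{\cal U}}
\newcommand{\TT}{{\cal T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{{\sf H}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{center}
{\Large\bf The Optimal Length of Nonadaptive Search for Supersets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad An unknown superset is an antichain of at most $s$ subsets (complexes) of a $t$-set, each of size at most $\ell$. A group test is positive if it contains a complex. For fixed $\ell\ge2$, and for $s,t\to\infty$ in any relation to each other, we find the asymptotically minimal number of randomized nonadaptive tests that identify every superset with vanishing error probability. It equals
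$$
\min\left\{\binom t\ell,\ \ s^\ell\,\min_{\mu>0}\,\max\left\{\frac{\ln(t/s)}{\mu^{\ell-1}h(e^{-\mu})},\ \frac{\ln s}{-\mu^{\ell}\ln(1-e^{-\mu})}\right\}\right\},
$$
where $h$ is the binary entropy in nats. The lower bound holds for all designs. The upper bound uses hyperplanes of a finite projective space, and for $s\ge\sqrt t$ it is attained with polynomial-time decoding. For $s$ disjoint complexes of size $\ell$ we show that almost cover-free designs asymptotically meet the counting bound, for all $s\le t/\ell$ if $\ell\ge3$ and for $s\le t^{2/3}$ if $\ell=2$. For fixed $s$ their capacity is $1/(s\ell)$, as conjectured by D'yachkov, Vorobyev, Polyanskii and Shchukin.

\medskip
{\sl Index terms}.\quad {\sf Group testing for complexes, hidden hypergraph, almost cover-free codes and designs, sharp threshold, projective space.}

\section{Statement of Problem and Results}

\subsection{Notations and Definitions}

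The integer $\ell\ge2$ is fixed throughout. We write $[t]\eq\{1,\dots,t\}$, $L\eq\ln t$, and $K+v\eq K\cup\{v\}$. Implied constants may depend on $\ell$ and on other parameters declared fixed. An event holds {\em with high probability} (w.h.p.) if its probability is $1-o(1)$. A probability is {\em negligible} if it is smaller than every fixed power of $1/t$.

A {\em code} of length $N$ and size $t$ is a binary $N\times t$ matrix $X$. Its rows are viewed as subsets of $[t]$ and called {\em tests}. A {\em superset} $\p$ is a family of nonempty subsets of $[t]$, called {\em complexes}, none of which contains another. Let $\PP_s(\ell,t)$ consist of the supersets with at most $s$ complexes, each of size at most $\ell$. A test is {\em positive} if it contains a complex of $\p$, and $\rr(\p,X)\in\{0,1\}^N$ is the vector of outcomes. For $|K|=\ell-1$ and $P\subseteq[t]\setminus K$, we call $\{K+v:\,v\in P\}$ the {\em sunflower} with kernel $K$ and petals $P$.

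\textbf{Definition 1.}\quad A {\em strategy} of length $N$ is a random pair consisting of a code $X$ of length $N$ and a decoder $\{0,1\}^N\to\PP_s(\ell,t)$. Its {\em error probability} is the maximum, over $\p\in\PP_s(\ell,t)$, of the probability that $\rr(\p,X)$ is not decoded as $\p$.

This is the same problem as nonadaptive Monte Carlo learning of a hypergraph with $s$ edges and rank $\ell$, or of a monotone DNF with $s$ terms of size at most $\ell$.

\textbf{Definition 2.}~\cite{dvps}\quad An $s$-subset of $[t]$ is {\em good} for $X$ if every $\ell$-set disjoint from it lies in a test disjoint from it. If all but a fraction $\epsilon$ of the $s$-subsets are good, then $X$ is an almost cover-free code, or {\em CF $(s,\ell,\epsilon)$-code}. Let $\hat\PP_s(\ell,t)$ consist of the supersets formed by $s$ disjoint $\ell$-sets. If all but a fraction $\epsilon$ of them share their outcome vector with no other member of $\hat\PP_s(\ell,t)$, then $X$ is a {\em CF $(s,\ell,\epsilon)$-design}. The {\em capacities} $C(s,\ell)$ and $\hat C(s,\ell)$ are the suprema of those $R$ for which such codes, respectively designs, of size $\lceil2^{RN}\rceil$ exist for infinitely many $N$ with $\epsilon$ exponentially small in $N$.

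\subsection{Known Bounds}

The search model is due to Torney~\cite{t99}. Its zero-error version is governed by cover-free codes~\cite{d02,abm}. D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{dvps} introduced almost cover-free codes in order to shorten the search by allowing a small error. They proved that
\begin{equation}\label{old}
C(s,\ell)\ge\frac{\ell^{\ell-1}\log_2e}{e^\ell s^\ell}\,(1+o(1)),\qquad s\to\infty,
\end{equation}
which corresponds to $\ell\,(es/\ell)^\ell\ln t$ tests. Polyansky~\cite{pol} gave an upper bound on $C(s,\ell)$ that is asymptotically $\ell e/\log_2e$ times larger. For graphs, Abasi and Bshouty~\cite{ab} obtained the order $s^2\log t$ of the optimal length, with a lower bound based on stars. Random graphs and hypergraphs need far fewer tests than the worst case~\cite{lfs,art}.

For ordinary group testing ($\ell=1$) with $s=t^\theta$, $0<\theta<1$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{cghl} found the exact threshold
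\begin{equation}\label{gt}
s\,\max\left\{\frac{\ln(t/s)}{\ln2},\ \frac{\ln s}{\ln^22}\right\},
\end{equation}
and larger $s$ is treated in~\cite{bps}. We know of no published analogue of~\eqref{gt} for arbitrary supersets with $\ell\ge2$.

\subsection{Search for Arbitrary Supersets}

Let $h(a)\eq-a\ln a-(1-a)\ln(1-a)$. For $\mu>0$ put
$$
\varphi(\mu)\eq-\ln(1-e^{-\mu}),\qquad A(\mu)\eq\mu^{\ell-1}h(e^{-\mu}),\qquad B(\mu)\eq\mu^\ell\varphi(\mu),
$$
and denote the maxima of $A$ and $B$ by $A^*$ and $B^*$. Define
\begin{equation}\label{M}
M\eq s^\ell\min_{\mu>0}\max\left\{\frac{\ln(t/s)}{A(\mu)},\ \frac{\ln s}{B(\mu)}\right\},\qquad N^*\eq\min\left\{\binom t\ell,\,M\right\},
\end{equation}
$$
M'\eq\frac{s^\ell}{B^*}\max\{\ln(t/s),\,\ln s\},\qquad N'\eq\min\left\{\binom t\ell,\,M'\right\}.
$$

\textbf{Theorem 1.}\quad (Optimal length.)\quad {\em Fix $\ell\ge2$ and $0<\delta<1$.}

\textbf{Claim 1.}\quad {\em As $s,t\to\infty$, there are strategies of length at most $(1+\delta)N^*$ with error probability $o(1)$.}

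\textbf{Claim 2.}\quad {\em As $s,t\to\infty$, there are strategies of length at most $(1+\delta)N'$ with error probability $o(1)$ and decoding time polynomial in $t$. Here $N'=N^*$ if $s\ge\sqrt t$, and $N'\le\frac{2\ell+1}{2\ell-1}N^*$ always.}

\textbf{Claim 3.}\quad {\em There is $\epsilon=\epsilon(\delta,\ell)>0$ such that, whenever $s$ and $t$ are both sufficiently large, every strategy of length at most $(1-\delta)N^*$ has error probability greater than $\epsilon$. If $s\le t/\ln^2t$, this holds even when $\p$ is known to be a sunflower.}

\medskip
The parameter $\mu$ corresponds to tests of size about $\mu t/s$. The first term in~\eqref{M} says that the tests containing the kernel of a sunflower must carry enough information about its petals. The second says that every complex must appear in some test without the others. For $\ell=1$ both $A$ and $B$ peak at $\mu=\ln2$, and $M$ becomes~\eqref{gt}. Sunflowers are $\ell$-uniform, so for $s\le t/\ln^2t$ Theorem~1 also gives the optimal length for $\ell$-uniform hypergraphs, and in particular for graphs.

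\textbf{Example 1.}\quad Let $\ell=2$ and $s=t^\theta$, $0<\theta<1$. Then $N^*=c(\theta)s^2\ln t$ for large $t$. Numerically,
$$
c(\theta)\approx1.237\,(1-\theta)\quad\text{for }\theta\le0.419,\qquad c(\theta)\approx1.708\,\theta\quad\text{for }\theta\ge0.421 .
$$
Between these ranges the optimal $\mu$ moves from $1.722$ to $1.830$.

For every $\ell$, Lemma~1 below gives
\begin{equation}\label{sand}
\frac{2\ell-1}{2\ell+1}\,M''\le M\le M'\le M'',\qquad M''\eq\left(\frac{es}{\ell}\right)^{\ell}\max\{\ln(t/s),\ln s\}.
\end{equation}
So the optimal length is at least $\ell$ times smaller than the length corresponding to~\eqref{old}, and at least $2\ell$ times smaller at $s=\sqrt t$. Claim~3 also improves the asymptotic upper bound of~\cite{pol}.

\textbf{Corollary 1.}\quad {\em For fixed $\ell\ge2$ and $s\to\infty$, we have $C(s,\ell)\le(1+o(1))\,A^*s^{-\ell}\log_2e$. This is asymptotically at most $\ell\,\frac{2\ell+1}{2\ell-1}$ times the bound~\eqref{old}.}

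\textbf{Proof of Corollary 1.}\quad Permute the columns of a CF $(s,\ell,\epsilon)$-code at random. Let the decoder output the minimal sets of size at most $\ell$ that lie in no negative test. There are at most $\ell^s$ ways to choose one element from each complex of $\p$. Complete each choice to an $s$-set in $\ell+1$ ways, with disjoint added parts. A set of size at most $\ell$ that contains no complex avoids one of these $s$-sets. If they are all good, it therefore lies in a negative test. Hence the error probability is at most $(\ell+1)\ell^s\epsilon$. Now fix a large $s$, let $t\to\infty$ and $\epsilon\to0$, and apply Claim~3 with $M\ge s^\ell\ln(t/s)/A^*$. The bound on the ratio follows from Lemma~1.\qquad$\square$

\subsection{Almost Cover-Free Designs}

A CF $(s,\ell,\epsilon)$-design satisfies the counting bound $2^N\ge(1-\epsilon)|\hat\PP_s(\ell,t)|$. This gives $\hat C(s,\ell)\le1/(s\ell)$, and equality was conjectured in~\cite{dvps}. For $\ell=1$ equality is a theorem of Malyutov~\cite{m78}. We show that the counting bound remains tight when $s$ grows.

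\textbf{Theorem 2.}\quad (Tightness of the counting bound.)\quad {\em Fix $\ell\ge2$ and $0<\delta<1$.}

\textbf{Claim 1.}\quad {\em For every $s\ge1$ we have $\hat C(s,\ell)=1/(s\ell)$.}

\textbf{Claim 2.}\quad {\em Let $t\to\infty$ and $1\le s\le t/\ell$. If $\ell=2$, assume also that $s\le t^{2/3}$. Then there are CF $(s,\ell,o(1))$-designs of size $t$ and length at most $(1+\delta)\log_2|\hat\PP_s(\ell,t)|$.}

\subsection{Methods and Remaining Questions}

Several ideas are borrowed. Projective planes were used for hidden matchings in~\cite{abkrs}. On the tests through a fixed kernel, our design is essentially the near-constant column weight design of~\cite{jas}. Lower bounds that apply the Harris inequality to hidden elements appear in~\cite{mt,a19}. Two further devices come from~\cite{cghl}: passing to a random subset of the elements in the converse, and cleaning up an approximate solution by expansion. The proof of Claim~1 of Theorem~2 follows the method of~\cite{m78}.

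Theorem~1 needs two additional ingredients. First, an arbitrary superset is reduced to a bounded number of large sunflowers that barely interact. Second, a concavity argument expresses both terms of~\eqref{M} through the same test sizes, although the tests through a kernel may overlap heavily.

We do not determine $C(s,\ell)$ itself. For $s<\sqrt t$ the decoder in Claim~1 of Theorem~1 uses exhaustive search, and we do not know whether $N^*$ can be attained in polynomial time throughout that range.

\section{Proof of Theorem 1}

The four lemmas of this section are proved in the Appendix. The Harris inequality~\cite{harris} states that increasing functions of independent bits are nonnegatively correlated. We also use the following union bound. If each of $n$ events has conditional probability at most $p\le1$ given the preceding ones, then
\begin{equation}\label{ub}
\Pr\{\text{at least $an$ of them occur}\}\le2^np^{an}.
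\end{equation}

\textbf{Lemma 1.}\quad {\em {\sf1)} The functions $A$ and $B$ increase on $(0,\ell-\frac12]$, are concave on $I\eq[\ell-\frac12,\ell]$, and decrease on $[\ell,\infty)$. Moreover,
$$
\mu^\ell e^{-\mu}\le B(\mu)\le A(\mu)\le(1+1/\mu)\,\mu^\ell e^{-\mu}.
$$
{\sf2)} The function $G(y)\eq\ln y\,\ln(1-y)$, with $G(0)=G(1)=0$, is concave on $[0,1]$. For $x>0$, the function $xe^x\varphi(x)$ increases and the function $e^xh(e^{-x})/x$ decreases.}

Part~1 shows that the minimum in~\eqref{M} is attained in $I$. It also yields~\eqref{sand} and the stated relations between $N'$ and $N^*$. For $s\le t$, both $M$ and $M'$ are $\Theta(s^\ell L)$.

\medskip
\textbf{Proof of Claims 1 and 2.}\quad Testing all sets of size at most $\ell$ identifies $\p$ in polynomial time with $(1+o(1))\binom t\ell$ tests. This settles the case $s>t$. For $s\le t$ it remains to give strategies of length at most $(1+\delta)M$ and $(1+\delta)M'$.

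For Claim~1, let $\mu\in I$ attain the minimum in~\eqref{M} and put $n\eq\lceil(1+\delta/2)\mu^\ell M/s^\ell\rceil$. For Claim~2, let $\mu$ maximize $B$ and define $n$ in the same way with $M'$. In both cases $n=\Theta(L)$ and
\begin{equation}\label{n}
n\,\frac{h(e^{-\mu})}{\mu}\ge\Big(1+\frac\delta2\Big)\ln\frac ts,\qquad n\,\varphi(\mu)\ge\Big(1+\frac\delta2\Big)\ln s .
\end{equation}
In the second case we also have
\begin{equation}\label{n2}
n\,\varphi(\mu)\ge\Big(1+\frac\delta2\Big)\ln\frac ts .
\end{equation}

{\em The code.} Let $q$ be the least prime with $q\ge s/\mu$, so that $q\sim s/\mu$. The main part of the code has $n$ independent {\em blocks}. In each block, every $v\in[t]$ is placed at an independent uniform point of the projective space $PG(\ell,q)$. Every hyperplane gives one test, formed by the elements placed on it. This makes $(1+o(1))nq^\ell=(1+\delta/2+o(1))M$ tests, with $M'$ in place of $M$ for Claim~2. We add $\lceil4\ell s^{\ell-1}L\rceil=o(M)$ {\em auxiliary} tests, which contain each element independently with probability $1/s$.

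Any $\ell$ points lie on a hyperplane. For each $\ell$-set $S$ and each block $j$, let $T_j(S)$ be a hyperplane through $S$, chosen uniformly and independently if there are several. These choices are known to the decoder. An $(\ell-1)$-set $K$ is {\em degenerate} in a block if its points are linearly dependent. We record three facts.

\begin{itemize}
\item[(F1)] Given the points of $S$ and the hyperplane $T_j(S)$, the elements outside $S$ lie in $T_j(S)$ independently, each with probability at most $1/q$.
\item[(F2)] Given the points of $K$, the {\em symbols} $\sigma_j(v)\eq T_j(K+v)$, $v\notin K$, are independent. By symmetry they are uniform on the hyperplanes through $K$. There are at least $q+1$ such hyperplanes, and exactly $q+1$ if $K$ is nondegenerate.
\item[(F3)] The set $K$ is degenerate with probability at most $\ell q^{-2}$. A given $v\notin K$ falls in the span of $K$ with probability at most $q^{-2}$. If neither happens, only one hyperplane contains $K+v$.
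\end{itemize}

Fix $\p\in\PP_s(\ell,t)$. Call a complex {\em short} if it has fewer than $\ell$ elements, and let $\EE$ be the set of the other complexes. We shall choose a small constant $\alpha>0$ and then a small constant $\eta>0$, both depending only on $\ell$ and $\delta$. All estimates are uniform in $\p$.

\medskip
{\em Step 1: short complexes.} Suppose that $|F|<\ell$ and $F$ contains no complex. Choose in each complex an element outside $F$. An auxiliary test contains $F$ and misses the chosen elements with probability at least $s^{1-\ell}(1-1/s)^s\ge s^{1-\ell}/4$. So $F$ lies in a negative test, except with probability at most $t^{-\ell}$. W.h.p.\ this holds for all such $F$. The short complexes are then the minimal sets of size less than $\ell$ that lie in no negative test. From now on we treat them as known.

A {\em kernel} is an $(\ell-1)$-set containing no short complex, and a {\em candidate} is an $\ell$-set containing no short complex.

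\medskip
{\em Step 2: a first approximation.} For a kernel $K$, let $\Gamma_K$ be the set of $v\notin K$ such that $K+v$ contains a complex. Each complex accounts for at most one $v$, so $|\Gamma_K|\le s$.

\textbf{Lemma 2.}\quad {\em Fix $0<\eta<1$ and assume~\eqref{n}. From the outcomes one can compute a set $\hat\Gamma_K$ such that $|\hat\Gamma_K\sd\Gamma_K|\le\eta s$, except with negligible probability. If~\eqref{n2} holds, this can be done in polynomial time.}

W.h.p.\ the conclusion holds for all kernels. Put
$$
P_K\eq\{v:\,K+v\in\EE\},\qquad \hat P_K\eq\{v\in\hat\Gamma_K:\,K+v\text{ is a candidate}\}.
$$
Then $|\hat P_K\sd P_K|\le\eta s$. The decoder starts from the estimate
$$
\EE_0\eq\{K+v:\ |\hat P_K|\ge2\eta s,\ v\in\hat P_K\}.
$$
Call $K$ {\em heavy} if $|P_K|\ge\eta s$. There are at most $\ell/\eta$ heavy kernels. Let $\UU$ be the set of candidates that contain a heavy kernel. It depends only on $\p$, and $\EE_0\subseteq\UU$. Two distinct kernels lie together in at most one $\ell$-set. Hence, for every kernel $K$,
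\begin{equation}\label{few}
\text{at most $\ell/\eta$ candidates contain both $K$ and a heavy kernel other than $K$.}
\end{equation}

\medskip
{\em Step 3: correction.} An $\ell$-set $F$ {\em shadows} $S$ in block $j$ if $|F\cap S|=\ell-1$ and $T_j(F)=T_j(S)$. Given an estimate $\EE_r$, say that block $j$ {\em supports} a candidate $S$ if $T_j(S)$ is positive, contains no short complex, and no member of $\EE_r$ shadows $S$ in that block. Let $\EE_{r+1}$ consist of the candidates supported by at least $2\alpha n$ blocks. The decoder stops after $\lceil\ell\log_2t\rceil+1$ rounds. Steps~1 and~3 take polynomial time.

We show that the last estimate equals $\EE$ whenever the following three properties hold.

(a) {\em For each $S\in\EE$ there are at least $4\alpha n$ blocks in which $T_j(S)$ contains no other complex.} Call such blocks {\em private} for $S$. Every other complex has an element outside $S$. By (F1), a block is therefore private with probability at least $(1-1/q)^s\ge e^{-\mu}-o(1)$. By~\eqref{n}, for small $\alpha$ the property fails for a given $S$ with probability at most
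$$
\exp\big\{nh(4\alpha)-(1-4\alpha)\,n\,(\varphi(\mu)-o(1))\big\}\le s^{-1-\delta/4}.
$$
So (a) holds w.h.p.

(b) {\em Each candidate has at most $\alpha n$ exceptional blocks.} Block $j$ is {\em exceptional} for $S$ if at least one of the following occurs:
\begin{itemize}
\item[(i)] $T_j(S)$ contains some $F\in\EE$, $F\ne S$, that does not shadow $S$;
\item[(ii)] $S$ is shadowed by some $F\in\EE\cup\UU$ for which $F\cap S$ is not heavy.
\end{itemize}
In (i), the complexes with $|F\setminus S|\ge2$ contribute probability at most $sq^{-2}$, by (F1). The others contribute at most $(\ell^2+s)q^{-2}$, by (F3). In (ii) there are at most $\ell(\eta s+\ell/\eta)$ possible sets $F$, by~\eqref{few}, and each shadows $S$ with probability at most $1/q$. Since $s/q\le\ell$, a block is exceptional with probability at most $2\ell^2\eta$ for large $s$. For small $\eta$ we have $2^n(2\ell^2\eta)^{\alpha n}\le t^{-2\ell}$, so (b) holds w.h.p.\ by~\eqref{ub}.

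(c) {\em Each heavy kernel satisfies the conclusion of the next lemma.} This holds w.h.p., because the number of heavy kernels is bounded.

\textbf{Lemma 3.}\quad {\em Fix $\alpha>0$ and a sufficiently small $\eta>0$. For a given kernel $K$, w.h.p.\ the following holds for all $D\subseteq[t]\setminus K$ with $|D|\le4\eta s$. At most $|D|/(2\ell)$ elements $v\notin K$ satisfy $\sigma_j(v)\in\sigma_j(D\setminus\{v\})$ in $\alpha n/\ell$ or more blocks.}

For a heavy kernel $K$ put $D_{K,r}\eq\{v:\,K+v\in\EE_r\sd\EE\}$. We prove by induction that
\begin{equation}\label{inv}
\EE_r\subseteq\EE\cup\UU\qquad\text{and}\qquad|D_{K,r}|\le4\eta s\ \text{ for every heavy }K .
\end{equation}
Let $r=0$. If $|\hat P_K|\ge2\eta s$, then $|D_{K,0}|\le\eta s+\ell/\eta$ by~\eqref{few}. Otherwise $|P_K|<3\eta s$ and $|D_{K,0}|\le3\eta s+\ell/\eta$. Both bounds are at most $4\eta s$ for large $s$.

Now assume~\eqref{inv} and take $S\in\EE_{r+1}\sd\EE$. If $S\in\EE$, then at least $\alpha n$ blocks are private for $S$, are not exceptional, and do not support $S$. In each of them $S$ is shadowed by a member of $\EE_r\setminus\EE$. If $S\notin\EE$, then at least $\alpha n$ blocks support $S$ and are not exceptional. In each of them $T_j(S)$ contains some $F\in\EE$. This $F$ shadows $S$, and so $F\notin\EE_r$.

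In both cases there are at least $\alpha n$ nonexceptional blocks in which $S$ is shadowed by some $F\in\EE_r\sd\EE$. By (ii), the kernel $F\cap S$ is then heavy. As $S$ contains only $\ell$ kernels, we can write $S=K+v$, where $K$ is heavy and $\sigma_j(v)\in\sigma_j(D_{K,r}\setminus\{v\})$ in at least $\alpha n/\ell$ blocks. In particular $S\in\UU$. By (c) and~\eqref{few},
$$
|D_{K,r+1}|\le\frac{|D_{K,r}|}{2\ell}+\frac\ell\eta\le4\eta s,\qquad
|\EE_{r+1}\sd\EE|\le\sum_{K\text{ heavy}}\frac{|D_{K,r}|}{2\ell}\le\frac12\,|\EE_r\sd\EE| .
$$
Thus~\eqref{inv} persists, and each round at least halves the number of errors. There are at most $t^\ell$ errors at the start, so none remain at the end.\qquad$\square$

\medskip
\textbf{Proof of Claim 3.}\quad Consider a strategy of length $N\le(1-\delta)N^*$ with error probability at most $\epsilon$. We obtain a contradiction as $s,t\to\infty$, provided that $\epsilon$ is small in terms of $\delta$ and $\ell$.

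For $s\ge\lfloor tL^{-1/(2\ell)}\rfloor$ and large $t$ we have $N^*=\binom t\ell$. Since $\PP_s(\ell,t)$ grows with $s$, we may assume that $s\le tL^{-1/(2\ell)}$. Put $s'\eq s-s/\ln s$.

Let $V$ be a set of size $m$ and $\TT$ a family of its subsets, with repetitions allowed. Let $P$ contain each element of $V$ independently with probability $\rho$, and put $\lambda\eq-\ln(1-\rho)$. For $d\in\{1,\ell\}$, call a $d$-subset of $V\setminus P$ {\em hidden} if every member of $\TT$ containing it meets $P$. Put $\varphi(0)\eq\infty$ and
$$
\kappa(k)\eq\binom kd\binom md^{-1}\min\left\{1,\ \frac{\varphi(\lambda(k-d))}{\ln s}\right\}\quad(k\ge d),\qquad\kappa(k)\eq0\quad(k<d).
$$

\textbf{Lemma 4.}\quad {\em Fix $0<c<1$. Let $t\to\infty$, $t^c\le s\le t$, $\frac12L^{-2}\le\rho=o(1)$ and $\rho m\sim s$. Suppose that $|\TT|\le t^\ell$ and that at most $s^dL^{2\ell}$ members of $\TT$ have size at most $L^4$. Then there is a set $V_0\subseteq V$, not depending on $P$, such that w.h.p.\ either
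$$
\Lambda\eq\sum_{T\in\TT:\ T\cap V_0\cap P=\varnothing}\kappa(|T\setminus V_0|)>1-c,
$$
or at least $s^{c/3-1}\binom md$ sets are hidden.}

Hidden sets cause errors as follows. Let $P'$ contain each $d$-subset of $V\setminus P$ independently with probability $\pi\eq\min\{\frac12,\ s\binom md^{-1}/\ln^2s\}$. Declare a member of $\TT$ positive if it meets $P$ or contains a member of $P'$. The outcomes do not depend on which hidden sets belong to $P'$. So, under the second alternative of Lemma~4, even a decoder that knows $V$ and $P$ finds $P'$ with probability at most
\begin{equation}\label{guess}
(1-\pi)^{s^{c/3-1}\binom md}\le\exp\{-s^{c/3}/\ln^2s\}=o(1).
\end{equation}
In both applications below, $|P|$ is binomial with mean $s'$. The Chebyshev and Markov inequalities then give $|P|+|P'|\le s$ w.h.p.

\medskip
{\em Case 1: $s>t/L^2$.} Here $M=s^\ell\ln s/B^*$. Take $d=\ell$, $V=[t]$ and $\rho=s'/t$. Let the superset consist of the singletons $\{v\}$, $v\in P$, and the members of $P'$. Let $\TT$ be the tests of any realization of the strategy. Then $|\TT|\le t^\ell\le s^\ell L^{2\ell}$.

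We have $\kappa(\ell)=\binom t\ell^{-1}$. For $k>\ell$ put $z\eq\lambda(k-\ell)\ge\lambda$. Then, uniformly in $k$,
$$
\kappa(k)\le\frac{(z+\ell\lambda)^\ell\varphi(z)}{(\lambda t)^\ell\ln s}\le\frac{B^*+o(1)}{s^\ell\ln s}.
$$
Indeed, $(z+\ell\lambda)^\ell\varphi(z)$ is at most $(1+\ell\sqrt\lambda)^\ell B^*$ if $z\ge\sqrt\lambda$, and at most $(\ell+1)^\ell B(z)=o(1)$ otherwise. Hence we always have $\Lambda\le(1+o(1))N/N^*\le1-\delta/2$. By Lemma~4 with $c=\delta/2$ and by~\eqref{guess}, the error probability tends to $1$.

\medskip
{\em Case 2: $s\le t/L^2$.} Here $N^*=M$. Take $d=1$ and a uniformly random $(\ell-1)$-set $K$. Let $V$ contain each element of $[t]\setminus K$ independently with probability $s'L^2/t$, and let $\rho=L^{-2}$. Thus, given $K$, the set $P$ contains each remaining element independently with probability $s'/t$.

Consider the two random sunflowers with kernel $K$ and with petals $P$ and $P\cup P'$. By averaging, some realization of the strategy has error probability at most $2\epsilon+o(1)$ on each of them. Fix this realization. Tests of size less than $\ell$ are always negative, and we discard them. Denote the remaining tests by $T_i$, and define $\mu_i$ by
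$$
e^{-\mu_i}=(1-s'/t)^{|T_i|-\ell+1}.
$$
Uniformly in $i$,
\begin{equation}\label{pi}
p_i\eq\Pr\{K\subseteq T_i\}\le(|T_i|/t)^{\ell-1}\le(1+o(1))\,\big(\mu_i+o(1)\big)^{\ell-1}s^{1-\ell}.
\end{equation}
We prove that
\begin{equation}\label{two}
\sum_iA(\mu_i)\ge s^\ell\big(\ln(t/s)-8\epsilon L\big),\qquad \sum_iB(\mu_i)\ge s^\ell\big(\ln s-8\epsilon L\big).
\end{equation}

For the first inequality we use the sunflower with petals $P$. From $K$ and the outcome vector $\rr$, the decoder gives an estimate $\hat P$ with $|\hat P|\le s$ and
$$
\Ex|P\sd\hat P|\le2s(2\epsilon+o(1))+\Ex\max\{|P|-s,0\}\le5\epsilon s .
$$
Let $\HH$ denote entropy. Subadditivity and the concavity of $h$ give $\HH(P\mid K,\rr)\le t\,h(5\epsilon s/t)\le6\epsilon s\ln(t/s)$. On the other hand, $\HH(P\mid K)\ge(1-o(1))s\ln(t/s)$. By~\eqref{pi},
$$
(1-7\epsilon)\,s\ln(t/s)\le\HH(\rr\mid K)\le\sum_ip_i\,h(e^{-\mu_i})\le s^{1-\ell}\Big(\sum_iA(\mu_i)+o(N)\Big).
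$$
As $N=O(s^\ell L)$, the first inequality in~\eqref{two} follows.

Suppose that the second inequality fails. Then $s>t^{8\epsilon}$ and $\sum_iB(\mu_i)<(1-8\epsilon)s^\ell\ln s$. We apply Lemma~4, given $K$ and $V$, with $c=3\epsilon$ and $\TT\eq\{T_i\cap V:\,T_i\supseteq K\}$.

The hypotheses of the lemma hold on an event $\Omega_0$ of probability $1-o(1)$ that is determined by $K$ and $V$. First, $m\sim sL^2$ w.h.p. Next, by the Chernoff bound, w.h.p.\ every test with $|T_i|\ge3L^2t/s$ has more than $L^4$ elements in $V$. Finally, the expected number of other tests containing $K$ is at most $N(3L^2/s)^{\ell-1}=O(sL^{2\ell-1})$, so w.h.p.\ there are at most $sL^{2\ell}$ of them. Outside $\Omega_0$ put $V_0\eq\varnothing$.

For $T_i\supseteq K$, let $y_i$ be the conditional probability that $T_i$ misses $P$, given $K$, $V$ and $P\cap V_0$. Then
\begin{equation}\label{mart}
\Ex[y_i\mid K]=e^{-\mu_i}.
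\end{equation}
The test $T_i$ contributes to $\Lambda$ only if it misses $P\cap V_0$ and $k\eq|T_i\cap V\setminus V_0|\ge1$. In that case $y_i=e^{-x}$ with $x\eq\lambda k$, and on $\Omega_0$
$$
\kappa(k)\,s\ln s=(1+o(1))\,x\min\{\ln s,\ \varphi(x-\lambda)\}\le(1+o(1))\,G(y_i)+o(1)\,y_i .
$$
To check the inequality, note that $G(y_i)=x\varphi(x)$. If $k=1$, then $x\ln s=O(1/L)$. If $k\ge2$ and $x\le\sqrt\lambda$, then $x\varphi(x-\lambda)\le x\varphi(x/2)=o(1)$. If $x>\sqrt\lambda$, then Lemma~1 gives $\varphi(x-\lambda)\le\frac{x}{x-\lambda}e^\lambda\varphi(x)=(1+o(1))\varphi(x)$.

Since $G$ is concave, \eqref{mart} implies $\Ex[G(y_i)\mid K]\le\mu_i\varphi(\mu_i)$. Together with~\eqref{pi}, this gives
$$
\Ex[\Lambda{\bf1}_{\Omega_0}]\le\frac{\sum_iB(\mu_i)+o(N)}{s^\ell\ln s}\le1-7\epsilon .
$$
By the Markov inequality, the probability that $\Omega_0$ holds and $\Lambda\le1-3\epsilon$ is at least $4\epsilon-o(1)$. By Lemma~4 and~\eqref{guess}, the sunflower with petals $P\cup P'$ is then decoded wrongly with probability at least $4\epsilon-o(1)$. This contradicts the choice of the realization and proves~\eqref{two}.

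Replace each $\mu_i$ by the nearest point of $I$, and let $\bar\mu$ be the average of the resulting numbers. By Lemma~1, $NA(\bar\mu)\ge\sum_iA(\mu_i)$ and $NB(\bar\mu)\ge\sum_iB(\mu_i)$. As $M=\Theta(s^\ell L)$, the inequalities~\eqref{two} give $N\ge(1-c_\ell\,\epsilon)M$, where $c_\ell$ depends only on $\ell$. For $\epsilon<\delta/c_\ell$ this contradicts $N\le(1-\delta)M$.\qquad$\square$

\section{Proof of Theorem 2}

Let the entries of $X$ be independent and equal to $1$ with probability $p$, where $(1-p^\ell)^s=1/2$. Fix $\p\in\hat\PP_s(\ell,t)$. By averaging over $\p$, it suffices to bound the probability that some other $\p'\in\hat\PP_s(\ell,t)$ has the same outcome vector.

\medskip
\textbf{Proof of Claim 1.}\quad Let $R<R'<1/(s\ell)$ and $t\le\lceil2^{RN}\rceil$. Let $V$ be the union of the complexes of $\p$. Let $(x_v)_{v\in V}$ be the entries of one row, and let $Y$ be its outcome. For $U\subseteq V$, the chain rule and the independence of the entries give
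$$
\HH(Y\mid x_{V\setminus U})={\sf I}(x_U;Y\mid x_{V\setminus U})\ge\sum_{v\in U}{\sf I}(x_v;Y\mid x_w,\ w\in V,\ w<v).
$$
For $U=V$ the right side equals $\ln2$. The automorphisms of $\p$ are transitive on $V$ and preserve the left side. Averaging over them yields $\HH(Y\mid x_{V\setminus U})\ge|U|\ln2/(s\ell)$.

By the Hoeffding inequality, the following event fails with exponentially small probability: for every nonempty $U\subseteq V$, the observed vector $\rr(\p,X)$ has conditional probability at most $2^{-|U|R'N}$ given the columns in $V\setminus U$.

Let $\p'$ have union $V'$, and let $k\eq|V\setminus V'|$. If $k\ge1$, condition on the columns in $V'$. The probability that the above event holds and $\rr(\p,X)=\rr(\p',X)$ is then at most $2^{-kR'N}$, and there are $O(t^k)$ such $\p'$. For $k=0$ there are $O(1)$ supersets $\p'\ne\p$, and a single test distinguishes each of them from $\p$ with constant probability. The total is exponentially small in $N$. Hence $\hat C(s,\ell)\ge1/(s\ell)$, and the counting bound gives equality.\qquad$\square$

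\medskip
\textbf{Proof of Claim 2.}\quad Bounded $s$ is covered by the preceding proof, so let $s\to\infty$. Put $\Delta\eq\ln(t^\ell/s)$. The hypotheses give $\Delta\ge L$ and $\Delta\ge2\ln s$. We have
$$
\ln|\hat\PP_s(\ell,t)|=\ln\frac{t!}{(t-s\ell)!\,s!\,(\ell!)^s}=s\Delta+O(s).
$$
So $N\eq\lfloor(1+\delta)\log_2|\hat\PP_s(\ell,t)|\rfloor$ satisfies $N\ln2=(1+\delta+o(1))s\Delta$ and $N\le3s\Delta$. Also $p^\ell\sim(\ln2)/s$ and $p^\ell\le1/s$.

Let $|\p\setminus\p'|=k\ge1$. For one test, let $\xi$ and $\xi'$ count the members of $\p\setminus\p'$ and of $\p'\setminus\p$ that it contains. Each is positive with probability $u\eq1-2^{-k/s}\le k/s$. The variables ${\bf1}_{\xi>0}$ and $\xi-{\bf1}_{\xi>0}$ are increasing, and the same holds for $\xi'$. At most $k\ell$ pairs of the complexes involved intersect. The Harris inequality therefore gives
\begin{equation}\label{cov}
\Pr\{\xi\xi'>0\}\le u^2+{\rm Cov}(\xi,\xi')\le u^2+k\ell p^{\ell+1}\le u^2+\ell pk/s .
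\end{equation}
Fix a small $\eta>0$, to be chosen below.

Suppose first that $k\ge\eta s$. The common complexes of $\p$ and $\p'$ are disjoint from all the others. So a test distinguishes $\p$ from $\p'$ with probability
$$
2^{k/s-1}\cdot2\big(u-\Pr\{\xi\xi'>0\}\big)\ge u-2\ell pk/s .
$$
All $N$ outcomes thus agree with probability at most $\exp\{-N(\ln2-4\ell p)k/s\}\le e^{-(1+\delta/2)k\Delta}$. The number of such $\p'$ is at most $\binom skt^{\ell k}/k!\le e^{k(\Delta+O(1))}$. The sum over $k\ge\eta s$ is $o(1)$.

Now let $k<\eta s$. The number of tests that contain a given complex of $\p$ and no other is binomial with mean $(1+\delta+o(1))\Delta/2$. For a small constant $\alpha>0$, the Chernoff bound shows that it is less than $\alpha\Delta$ with probability at most $e^{-(1+\delta/2)\Delta/2}\le s^{-1-\delta/2}$. So w.h.p.\ every complex of $\p$ has at least $\alpha\Delta$ such tests. In that event, equal outcome vectors force $\xi\xi'>0$ in at least $\alpha k\Delta$ tests. By~\eqref{cov}, the expected number of tests with $\xi\xi'>0$ is at most $3k\Delta(\eta+\ell p)$. The probability that there are at least $\alpha k\Delta$ of them is at most
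$$
\big(3e(\eta+\ell p)/\alpha\big)^{\alpha k\Delta}\le t^{-(\ell+2)k},
$$
provided that $\eta$ is small. There are at most $t^{(\ell+1)k}$ choices of $\p'$, so this range also contributes $o(1)$.\qquad$\square$

\section{Appendix}

\textbf{Proof of Lemma 1.}\quad {\sf1)} Put $a\eq e^{-\mu}$ and $g(\mu)\eq h(a)=\mu a+(1-a)\varphi$. Then $g'=\varphi-g$ and $a\le\varphi\le a/(1-a)$. This gives the two outer inequalities of the lemma. The ratio $r\eq B/A=\mu\varphi/g$ satisfies
$$
\frac1r=\frac a\varphi+\frac{1-a}{\mu}.
$$
The first summand lies in $[1-a,1]$ and the second in $[a,1]$. So $\frac12\le r\le1$, and in particular $B\le A$.

Put $y\eq1/(e^\mu-1)$ and $\beta\eq-\varphi'/\varphi=y/\ln(1+y)$. Then $1\le\beta\le1+y/2$, and hence $\mu\le\mu\beta\le\mu+\frac12$. The monotonicity statements now follow from
$$
\mu A'/A=\ell-1-\mu+r,\qquad \mu B'/B=\ell-\mu\beta .
$$
Differentiating again, we obtain
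$$
\mu^2A''/A=(\mu-\ell+1)^2-(\ell-1)+r\,(2\ell-2-\mu-\mu\beta),
$$
$$
\mu^2B''/B=(\ell-\mu\beta)^2-\ell+\mu^2\beta(1+y-\beta).
$$
Let $\mu\in I$. The first expression is negative, because $0<\mu-\ell+1\le1$ and $\mu\beta\ge\mu$. In the second, $|\ell-\mu\beta|\le\frac12$. Also $y<1\le\beta$ gives $\beta(1+y-\beta)\le y$, and $\mu^2y<1$. So the second expression is at most $\frac54-\ell<0$.

{\sf2)} The inequalities $-\ln(1-y)\le y/(1-y)$ and $-\ln y\le(1-y)/y$ give
$$
G''(y)=-\frac{\ln(1-y)}{y^2}-\frac{\ln y}{(1-y)^2}-\frac2{y(1-y)}\le0 .
$$
Hence $G(y)/y$ decreases in $y$, which means that $xe^x\varphi(x)$ increases in $x$. The function $e^xg(x)$ vanishes at $0$ and has the decreasing derivative $e^x\varphi(x)=\sum_{k\ge1}e^{-(k-1)x}/k$. So $e^xg(x)/x$ decreases.\qquad$\square$

\medskip
\textbf{Proof of Lemma 2.}\quad Write $\Gamma\eq\Gamma_K$, and let $Y_j$ be the set of positive hyperplanes through $K$ in block $j$. Fix a small $\gamma>0$. Below, $\omega$ denotes quantities that can be made arbitrarily small by taking $\gamma$ small and then $q$ large.

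A set $\Gamma'\subseteq[t]\setminus K$ {\em fits} block $j$ if $K$ is nondegenerate there and $|Y_j\sd\sigma_j(\Gamma')|\le\gamma q$. Let $\hat\Gamma_K$ be a smallest set that fits at least $(1-\gamma)n$ blocks, or the empty set if there is none.

We first show that $\Gamma$ fits that many blocks. Clearly $\sigma_j(\Gamma)\subseteq Y_j$. Let $K$ be nondegenerate. A hyperplane in $Y_j\setminus\sigma_j(\Gamma)$ contains a complex $F$ for which either $|F\setminus K|\ge2$, or $F\setminus K$ is a single element lying in the span of $K$. For a given hyperplane this has probability at most $sq^{-2}$. So the expected number of such hyperplanes is $O(1)$. By the Markov inequality and (F3), $\Gamma$ fails to fit a block with probability $o(1)$. By~\eqref{ub}, it fits at least $(1-\gamma)n$ blocks, except with negligible probability.

For $C\subseteq\Gamma$, call a block with nondegenerate $K$ {\em typical for $C$} if the number of hyperplanes through $K$ outside $\sigma_j(C)$ is within $\gamma q$ of $qe^{-|C|/q}$. Call it {\em atypical} otherwise. The mean of this number is $qe^{-|C|/q}+O(1)$. By the bounded differences inequality, a block is atypical with probability $e^{-\Omega(s)}$. By~\eqref{ub}, the probability that some $C$ has more than $\gamma n$ atypical blocks is at most $2^{s+n}e^{-\Omega(sn)}$, which is negligible.

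Exclude these two negligible events, and suppose that $\Gamma'\eq\hat\Gamma_K$ satisfies $|\Gamma'\sd\Gamma|>\eta s$. Put $C\eq\Gamma\cap\Gamma'$ and $a\eq|\Gamma\setminus\Gamma'|$. By minimality, $|\Gamma'\setminus\Gamma|\le a$, and so $a>\eta s/2$. Moreover, at least $(1-4\gamma)n$ blocks have the following property:
\begin{equation}\label{close}
\text{the block is typical for $C$ and for $\Gamma$, and }\ |\sigma_j(\Gamma)\sd\sigma_j(\Gamma')|\le2\gamma q .
\end{equation}

We bound the probability of~\eqref{close} for a fixed set $\Gamma'$ and one block. Condition on the points of $K$ and on the symbols of $\Gamma$, and assume that the block is typical for $C$ and $\Gamma$. Let $Z$ be the set of hyperplanes through $K$ outside $\sigma_j(C)$. By (F2), the set $Z\setminus\sigma_j(\Gamma')$ is, given its size $k$, a uniform $k$-subset of $Z$. It must differ from $Z\setminus\sigma_j(\Gamma)$ in at most $2\gamma q$ members, which leaves at most $e^{\omega q}$ possibilities. For each of them, $|Z|/q$ and $k/q$ are within $3\gamma$ of $e^{-|C|/q}$ and $e^{-|\Gamma|/q}$, and the probability is at most $\binom{|Z|}{k}^{-1}$. By Stirling's formula, \eqref{close} has probability at most
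$$
\exp\big\{-q\,e^{-|C|/q}h(e^{-a/q})+\omega q\big\}\le\exp\{-aJ+\omega q\},\qquad J\eq h(e^{-\mu})/\mu .
$$
The last step uses $|C|+a\le\mu q$ and the fact that $e^xh(e^{-x})/x$ decreases.

For a given $a$ there are at most $2^s(et/a)^a=\exp\{a\ln(t/s)+O(s)\}$ sets $\Gamma'$. The blocks are independent. So the probability that one of these sets satisfies~\eqref{close} in at least $(1-4\gamma)n$ blocks is at most
\begin{equation}\label{tot}
\exp\big\{a\ln(t/s)-(1-4\gamma)\,n\,(aJ-\omega q)+O(s+n)\big\}.
\end{equation}
Here $q\le s\le2a/\eta$, and $\ln(t/s)\le nJ/(1+\delta/2)$ by~\eqref{n}. For small $\gamma$, the bound~\eqref{tot} is therefore $e^{-\Omega(sn)}$. Its sum over $a$ is negligible.

Under~\eqref{n2} we use the polynomial-time rule $\hat\Gamma_K\eq\{v\notin K:\ \sigma_j(v)\in Y_j\text{ for all }j\}$ instead. This set contains $\Gamma$. Suppose that it also contains a set $W$ of $a\eq\lceil\eta s\rceil$ other elements. Outside the same two negligible events, at least $(1-2\gamma)n$ blocks are then typical for $\Gamma$ and satisfy $|\sigma_j(W)\setminus\sigma_j(\Gamma)|\le\gamma q$. For fixed $W$, summing over the possible sets $\sigma_j(W)\setminus\sigma_j(\Gamma)$ shows that one block has this property with probability at most
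$$
e^{\omega q}(1-e^{-\mu}+3\gamma)^a\le\exp\{-a\varphi(\mu)+\omega q\},
$$
after adjusting $\omega$. There are at most $(et/a)^a$ sets $W$. So~\eqref{tot} applies with $J=\varphi(\mu)$, and~\eqref{n2} makes it negligible.\qquad$\square$

\medskip
\textbf{Proof of Lemma 3.}\quad If the conclusion fails for $D$, there is a set $W$ of $w\eq\lceil|D|/(2\ell)\rceil\ge1$ elements $v$ with the stated property. Fix $D$ and $W$. In each block, reveal the points of $K$, then the symbols of $D\setminus W$, and then the symbols of $W$ one at a time. Call an element of $W$ a {\em repeat} if its symbol has already appeared in that block.

Among the elements of $W$ that share their symbol with another element of $D\cup W$, at least half are repeats. So there are at least $\alpha nw/(2\ell)$ repeats in all. By (F2), each of the $nw$ steps gives a repeat with conditional probability at most $2|D|/q\le8\ell\eta$. By~\eqref{ub}, the probability of so many repeats is at most
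$$
2^{nw}(8\ell\eta)^{\alpha nw/(2\ell)}\le t^{-5\ell w}
$$
for small $\eta$. For each $w$ there are at most $2\ell\,t^{(2\ell+1)w}$ pairs $(D,W)$. The sum over $w\ge1$ is $o(1)$.\qquad$\square$

\medskip
\textbf{Proof of Lemma 4.}\quad A member of $\TT$ of size greater than $L^4$ misses $P$ with probability at most $e^{-L^2/2}$. So w.h.p.\ all such members meet $P$. We discard them, which can only decrease $\Lambda$. Let $V_0$ consist of the elements that lie in more than $s^{d-1}L^{2\ell+5}$ of the remaining members. Counting incidences gives $|V_0|\le s/L=o(m)$.

Condition on a value of $P\cap V_0$ for which $\Lambda\le1-c$. Discard the members that meet $P\cap V_0$, and delete $V_0$ from the others. For a $d$-set $S\subseteq V\setminus V_0$ put
$$
w(S)\eq\sum_{T\supseteq S}\min\left\{1,\ \frac{\varphi(\lambda(|T|-d))}{\ln s}\right\},\qquad U(S)\eq S\cup\bigcup_{T\supseteq S}T .
$$
The average of $w(S)$ is at most $(1+o(1))\Lambda$. So $w(S)\le1-c/2$ for at least a fraction $c/3$ of the sets $S$. The average of $|U(S)|$ is $L^{O(1)}$, because there are at most $s^dL^{2\ell}$ members, each of size at most $L^4$, and $m\ge s$. Hence there is a family ${\cal S}$ of at least $\frac c4\binom md$ sets with $w(S)\le1-c/2$ and $|U(S)|\le L^{O(1)}$.

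Let $\xi$ count the hidden sets in ${\cal S}$. For $S\in{\cal S}$, every term of $w(S)$ is less than $1$. The Harris inequality gives
$$
\Pr\{S\text{ is hidden}\}\ge(1-\rho)^d\prod_{T\supseteq S}\big(1-(1-\rho)^{|T|-d}\big)=(1-\rho)^ds^{-w(S)}\ge\tfrac12s^{c/2-1}.
$$
Thus $\Ex\xi\ge\frac c8s^{c/2-1}\binom md=\Omega(s^{d-1+c/2})$.

Whether $S$ is hidden depends only on $P\cap U(S)$. By the choice of $V_0$, and since $m=O(sL^2)$, each element lies in $U(S')$ for at most $s^{d-1}L^{O(1)}$ sets $S'$. So each of the events counted by $\xi$ is independent of all but $s^{d-1}L^{O(1)}$ of the others. It follows that
$$
\frac{{\rm Var}\,\xi}{(\Ex\xi)^2}\le\frac{s^{d-1}L^{O(1)}}{\Ex\xi}\le L^{O(1)}s^{-c/2}=o(1),
$$
because $s\ge t^c$. By the Chebyshev inequality, w.h.p.\ $\xi\ge\frac12\Ex\xi\ge s^{c/3-1}\binom md$.\qquad$\square$

\end{document}
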